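\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Density Tail Criterion\\[1mm] for Moment Determinacy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}\noindent
{\small {\bf Abstract}. Lin and Stoyanov, extending a result of Wei and Zhang, proved that a distribution satisfies Carleman's condition if its density is positive in the tails and drops there by a fixed factor over each outward step of length $\phi(|x|)$, where $\phi$ is sufficiently regular and grows at most logarithmically. We give a short proof of their theorem. Beyond a point of order $n\log n$, one pointwise inequality shows that the tail carries at most a fixed fraction of the $n$th absolute moment, and the required bound follows at once. No recurrence between moments is needed, and their finiteness becomes a conclusion rather than a hypothesis. The same argument covers the Hamburger and the Stieltjes cases.}

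\section{Introduction}

This note concerns uniqueness in the classical moment problem. Let $X\sim F$ be a random variable with finite moments of all orders. We call $X$, or $F$, M-determinate (M-det) on $\R$ if no other distribution on $\R$ has the same moments (Hamburger case), and M-indeterminate otherwise. For $X\ge0$, being M-det on $\R_+=[0,\infty)$ means uniqueness among distributions on $\R_+$ (Stieltjes case), which is a weaker property.

Two classical results about determinacy will be used. The first is Carleman's theorem [1]:
\begin{align*}
({\rm C_H})\qquad & X \mbox{ on } \R, & \sum_{n=1}^\infty(\E[X^{2n}])^{-1/(2n)}&=\infty &&\Rightarrow\quad X \mbox{ is M-det on }\R;\\
({\rm C_S})\qquad & Y \mbox{ on } \R_+, & \sum_{n=1}^\infty(\E[Y^{n}])^{-1/(2n)}&=\infty &&\Rightarrow\quad Y \mbox{ is M-det on }\R_+.
\end{align*}
The second is due to Chihara [2] (see also Fact A in [3]): {\it a distribution which is M-det on $\R_+$ but not on $\R$ is discrete.}

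Wei and Zhang [4] proposed to verify $({\rm C_H})$ by comparing the values of the density $f$ at two nearby points of a tail. Their condition is the case $\phi(x)=a(\log x)^\alpha$, $a>0$, $\alpha\in[0,1]$, of
\[
{\bf Condition\ (D)}\qquad \gamma:=\limsup_{|x|\to\infty}\frac{f(x+{\rm sign}(x)\,\phi(|x|))}{f(x)}<1.
\]
Lin and Stoyanov [5] proved that (D) implies $({\rm C_H})$ for every $\phi$ satisfying Assumption 1 below. Their distribution need not be symmetric and may be arbitrary near the origin.

The proof in [5] compares moments of consecutive orders. For each tail, the integral of $x^n(f(x)-f(x+\phi(x)))$ is estimated from both sides, with the help of the mean value theorem and a lemma on the function $n\log y-\varepsilon y$. This gives the recurrence
\[
\mu_n\le c\,(n\log n)\,\mu_{n-1}+b^n,\qquad \mu_n:=\E[|X|^n],
\]
which a second lemma solves. According to [5], both lemmas are adapted from [4]; we rely on [5] for our account of that paper.

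Here we work with one moment at a time. We cut the moment integral at a point $R$ of order $n\log n$, instead of at a fixed point. Beyond $R$, a step of length $\phi$ changes the weight $x^n$ too little to make up for the drop of the density. This yields
\[
\mu_n\le R^n+q\,\mu_n\qquad\mbox{with a constant } q<1,
\]
and so the two-sided estimate, the recurrence and both lemmas become unnecessary.

The theorems, the order of the moment bound and the substitution $y=x+\phi(x)$ all come from [5], which builds on [4]. Bounding a moment by a power of a point depending on its order is also a known idea: under different hypotheses, Stoyanov, Lin and Kopanov [6], following Lin [7], use the maximum points of $x^{2n}f(x)$. Absorbing a term into the left-hand side is a standard device of analysis. Our contribution is the resulting short proof, which also removes the hypothesis of finite moments.

Section \ref{sec2} contains the statements. The moment estimate is proved in Section \ref{sec3} and applied in Section \ref{sec4}. Section \ref{sec5} gives comments and an example.

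\section{Main Theorems and a Corollary}\label{sec2}

We keep the setting of [5], where our $\psi$ and $C$ are denoted by $\varphi$ and $C_+$.

\vspace{0.2cm}\noindent
{\bf Assumption 1.} The function $\phi\ge0$ is differentiable on $[x_0,\infty)$, $x_0>0$, and $y(x)=x+\phi(x)$ is strictly increasing, with inverse $x(y)$. For a constant $C>0$ and all large $y$, the function $\psi(y)=y-x(y)$ satisfies
\[
{\rm (a)}\ \ 0\le\psi'(y)\le1;\qquad {\rm (b)}\ \ \psi(y)\le C\log y;\qquad {\rm (c)}\ \ y\,\psi'(y)\le C.
\]

Note that $x(y)\le y$ and that $x(y)\to\infty$ as $y\to\infty$.

\subsection{Statement in the Hamburger Case}

The main result is Theorem 1 of [5], without the hypothesis of finite moments.

\vspace{0.2cm}\noindent
{\bf Theorem 1.} {\it Suppose that Assumption 1 holds and that $X\sim F$ on $\R$, where $F$ is absolutely continuous on $\{|x|\ge x_0\}$ with a positive density $f$ satisfying Condition {\rm (D)}. Then all moments of $X$ are finite, $({\rm C_H})$ holds, and $X$ is M-det on $\R$. Each of $|X|$ and $X^2$ is M-det both on $\R$ and on $\R_+$.}

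\subsection{Statements in the Stieltjes Case}

The next two results are Theorems 2 and 3 of [5], again without the hypothesis of finite moments. In both, $Y\sim G$ on $\R_+$, and $G$ is absolutely continuous on $[x_0,\infty)$ with a positive density $g$.

\vspace{0.2cm}\noindent
{\bf Theorem 2.} {\it Suppose that Assumption 1 holds and that
\[
\limsup_{x\to\infty}\frac{g((x+\phi(x))^2)}{g(x^2)}<1.
\]
Then $Y$ has finite moments, satisfies $({\rm C_S})$ and is M-det on $\R_+$.}

\vspace{0.2cm}\noindent
{\bf Theorem 3.} {\it Suppose that Assumption 1 holds and that
\[
\limsup_{x\to\infty}\frac{g(x+\phi(x))}{g(x)}<1.
\]
Then each of $Y$ and $Y^2$ has finite moments, satisfies $({\rm C_S})$ and is M-det on $\R_+$.}

\vspace{0.2cm}
The five corollaries in [5] can be collected into one.

\vspace{0.2cm}\noindent
{\bf Corollary 1.} {\it Let $a>0$ and $\alpha\in[0,1]$. In Theorems 1--3, Assumption 1 may be replaced by the requirement that, for large $x$, $\phi(x)$ is one of the functions}
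\[
a(\log x)^\alpha,\qquad a(\log x)^\alpha+\log\log x,\qquad a(\log x)^\alpha/\log\log x.
\]

\section{Auxiliary Lemma}\label{sec3}

All three theorems rest on the following estimate.

\vspace{0.2cm}\noindent
{\bf Lemma 1.} {\it Suppose that Assumption 1 holds. Let $Z\ge0$ have a density $h$ on some half-line $[x_1,\infty)$, and suppose that for some $q\in(0,1)$,
\begin{equation}\label{drop}
h(x+\phi(x))\le q^2\,h(x)\qquad\mbox{for all large } x.
\end{equation}
Put $K=2C/(1-q)$. Then, for all large $n$,
\[
\E[Z^n]\le\frac{(Kn\log n)^n}{1-q}.
\]
In particular, all moments of $Z$ are finite, $(\E[Z^n])^{1/n}=O(n\log n)$, and}
\begin{equation}\label{series}
\sum_{n=1}^\infty(\E[Z^{2n}])^{-1/(2n)}=\infty.
\end{equation}

\noindent
{\bf Proof.} Put $R=Kn\log n$, so that $(n+1)\,C(\log R)/R\to C/K=(1-q)/2$ as $n\to\infty$. Take $n$ so large that this quantity is at most $1-q$, that $R\ge{\rm e}$ and $x(R)\ge x_1$, and that (a)--(c) hold on $[R,\infty)$ and \eqref{drop} holds on $[x(R),\infty)$.

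For $y\ge R$, write $x=x(y)$ and $x'=x'(y)$. By (b) and (c), both $x/y$ and $x'$ are at least $1-C(\log y)/y\ge1-C(\log R)/R>0$. Bernoulli's inequality gives
\[
\Big(\frac xy\Big)^{n}x'\ \ge\ 1-(n+1)\,\frac{C\log R}{R}\ \ge\ q.
\]
Since $h(y)\le q^2h(x)$ by \eqref{drop}, we obtain
\begin{equation}\label{key}
y^nh(y)\le q\,x^nh(x)\,x',\qquad y\ge R.
\end{equation}

Let $T>R$ and $M=\E[Z^n{\bf 1}_{[Z\le T]}]<\infty$. We integrate \eqref{key} over $[R,T]$ and substitute $x=x(y)$, which is legitimate because $x(y)$ is increasing and, by (a), Lipschitz there. As $x(T)\le T$,
\[
M\le R^n+\int_R^Ty^nh(y)\dd y\le R^n+q\int_{x(R)}^{x(T)}x^nh(x)\dd x\le R^n+qM.
\]
Thus $M\le R^n/(1-q)$, and letting $T\to\infty$ gives the bound. Relation \eqref{series} follows since $\sum_{n\ge1}1/(2n\log(2n))=\infty$. \hfill$\Box$

\section{Proofs of the Main Results}\label{sec4}

{\bf Proof of Theorem 1.} Choose $q\in(0,1)$ with $q^2>\gamma$. By (D), for large $x$,
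\[
f(x+\phi(x))\le q^2f(x)\qquad\mbox{and}\qquad f(-x-\phi(x))\le q^2f(-x).
\]
Adding these gives \eqref{drop} for the density $h(x)=f(x)+f(-x)$ of $Z=|X|$ on $[x_0,\infty)$. By Lemma 1, all moments are finite and \eqref{series} holds.

Now \eqref{series} is at the same time condition $({\rm C_H})$ for $X$, condition $({\rm C_H})$ for $|X|$, and condition $({\rm C_S})$ for $X^2$. So $X$ and $|X|$ are M-det on $\R$, and $|X|$ and $X^2$ are M-det on $\R_+$. Finally, $X^2$ has a positive density on $[x_0^2,\infty)$ and is therefore not discrete. By Chihara's result it is M-det on $\R$ too. \hfill$\Box$

\vspace{0.2cm}\noindent
{\bf Proof of Theorem 2.} The variable $Z=\sqrt Y$ has density $h(x)=2x\,g(x^2)$ for large $x$. By (b), $(x+\phi(x))/x=y/x(y)\to1$, so \eqref{drop} holds for some $q\in(0,1)$. Lemma 1 applies, and \eqref{series} is $({\rm C_S})$ for $Y=Z^2$. \hfill$\Box$

\vspace{0.2cm}\noindent
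{\bf Proof of Theorem 3.} Apply Lemma 1 to $Z=Y$ and $h=g$. Then \eqref{series} is $({\rm C_S})$ for $Y^2$. Also, $(\E[Y^n])^{1/(2n)}=O(\sqrt{n\log n})$, which gives $({\rm C_S})$ for $Y$. \hfill$\Box$

\vspace{0.2cm}\noindent
{\bf Proof of Corollary 1.} For large $x$, each of the three functions is positive and smooth, with $\phi(x)=O(\log x)$ and $\phi'(x)=O(1/x)$. Hence, after increasing $x_0$, the map $y(x)$ is strictly increasing, $y\sim x$, and
\[
\psi(y)=\phi(x)=O(\log y),\qquad \psi'(y)=\frac{\phi'(x)}{1+\phi'(x)}=O(1/y).
\]
This gives (b) and (c). The lower bound in (a) fails for the third function when $\alpha=0$. However, (a) was used only to know that $x(y)$ is Lipschitz for large $y$, and this holds because $\psi'$ is bounded. So the proofs above apply. \hfill$\Box$

\section{Comments and Illustrative Example}\label{sec5}

The proof explains the order $n\log n$. A step of length $\log y$ multiplies $y^n$ by about $\exp(n(\log y)/y)$, and this factor is close to $1$ once $y$ exceeds a large multiple of $n\log n$.

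It also allows somewhat longer steps. Put $L(y)=\log y\,\log\log y$, keep (a), and replace (b) and (c) by the weaker requirement
\[
\max\{\psi(y),\ y\,\psi'(y)\}\le C\,L(y)\qquad\mbox{for large } y.
\]
The function $L(y)/y$ eventually decreases to zero, and for $R=KnL(n)$ we have $(n+1)\,CL(R)/R\to C/K$. The proof of Lemma 1 therefore goes through with $L$ in place of $\log$ and gives $(\E[Z^n])^{1/n}=O(nL(n))$. Since $\sum_{n\ge2}1/(2nL(2n))=\infty$, relation \eqref{series} still holds, and so does Theorem 1.

There is little room beyond this, as a familiar family of densities shows (compare Example 1 in [6]).

\vspace{0.2cm}\noindent
{\bf Example.} {\it For $\alpha\ge1$, let $X$ have density $f(x)=c\,{\rm e}^{-u(|x|)}$, $x\in\R$, where $u(x)=x/(\log({\rm e}+x))^\alpha$ and $c$ is the norming constant. Then {\rm (D)} holds with $\phi(x)=(\log x)^\alpha$.

{\rm (a)} If $\alpha=1$, then $X$ is M-det on $\R$, and $(\E[|X|^n])^{1/n}$ has exact order $n\log n$.

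{\rm (b)} If $\alpha>1$, then $X$ is M-indeterminate.}

\vspace{0.2cm}
Since $u'(x)\sim(\log x)^{-\alpha}$, the mean value theorem gives $u(x+\phi(x))-u(x)\to1$. Thus (D) holds with $\gamma=1/{\rm e}$.

In case (a), Assumption 1 is satisfied, so Theorem 1 and the upper bound of Lemma 1 apply. For the lower bound, put $r=n\log n$ and integrate over $[r,r+1]$. For large $n$,
\[
\E[|X|^n]\ge c\,r^n{\rm e}^{-u(r+1)}=r^n{\rm e}^{-n(1+o(1))}.
\]
Hence the order of growth in Lemma 1 cannot be improved.

In case (b), all moments are finite, $f$ is positive on $\R$, and
\[
\int_{-\infty}^\infty\frac{-\log f(x)}{1+x^2}\dd x<\infty,
\]
because $\int_2^\infty x^{-1}(\log x)^{-\alpha}\dd x<\infty$. By Krein's theorem (see Section 3 of [3]), these three properties imply M-indeterminacy. So the restriction $\alpha\le1$ in Corollary 1 cannot be relaxed in the Hamburger case.

\section*{References}
{\small
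\begin{enumerate}
\item[{[1]}] Carleman, T. {\it Les Fonctions Quasi-analytiques}. Gauthier-Villars, Paris, 1926.
\item[{[2]}] Chihara, T.S. On indeterminate Hamburger moment problems. {\it Pacific J. Math.} {\bf 27} (1968), 475--484.
\item[{[3]}] Lin, G.D. Recent developments on the moment problem. {\it J. Stat. Distrib. Appl.} {\bf 4} (2017), Article 5; arXiv:1703.01027.
\item[{[4]}] Wei, Y.; Zhang, R. A new moment determinacy condition for probability distributions. {\it Theory Probab. Appl.} {\bf 70} (2025), 129--139.
\item[{[5]}] Lin, G.D.; Stoyanov, J.M. New sufficient conditions for moment determinacy via probability density tails. {\it Mathematics} {\bf 13} (2025), 2671; arXiv:2507.05615v2.
\item[{[6]}] Stoyanov, J.M.; Lin, G.D.; Kopanov, P. New checkable conditions for moment determinacy of probability distributions. {\it Theory Probab. Appl.} {\bf 65} (2020), 497--509; arXiv:1910.08933.
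\item[{[7]}] Lin, G.D. On the moment problems. {\it Statist. Probab. Lett.} {\bf 35} (1997), 85--90.
\end{enumerate}
}

\end{document}
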